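# A Short Proof of the Recognition Power of Nondeterministic Stack RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentiable stack gives a recurrent neural network (RNN) a memory that grows with its input. DuSell and Chiang (2023) proved that when this stack is nondeterministic, the network can recognize, in real time, every context-free language (CFL) and every finite intersection of CFLs. Their proof starts from the Greibach normal form theorem and applies a series of further conversions. We give a short, self-contained proof that uses no normal-form theorem. First, a single cut in a derivation tree yields a finite family of languages that can serve as both the states and the stack symbols of a pushdown automaton, whose transitions all follow one rule. Second, this one automaton tests membership in all the given languages at once, so the controller needs no memory of its own. Finally, as a supplement, we show that the infinite parameter values allowed in the original result can be avoided.

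## 1 Introduction

Recurrent neural networks (RNNs) such as the LSTM (Hochreiter & Schmidhuber, 1997) summarize their input in a vector of fixed size, which is a poor fit for arbitrarily deep nesting. One remedy is to connect the network to a differentiable stack (Grefenstette et al., 2015; Joulin & Mikolov, 2015). In the renormalizing nondeterministic stack RNN (RNS-RNN) of DuSell and Chiang (2022), the stack module sums over all runs of a weighted pushdown automaton (PDA).

DuSell and Chiang (2023) proved that RNS-RNNs recognize all context-free languages (CFLs) and their finite intersections (see also DuSell, 2023). The main obstacle is that the PDA may push, replace, or pop only one stack symbol per input symbol. They overcome it by invoking Greibach normal form (Greibach, 1965), deriving a second normal form from it, building a PDA that pushes strings, and packing those strings into single symbols. For intersections, they form the union of the PDAs and have the controller maintain an exponentially shrinking threshold.

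Some of these steps can be skipped by citing the stronger *quadratic* Greibach normal form (Rosenkrantz, 1967) and keeping the top stack symbol in the PDA's state. But this leaves the hard part, achieving real time, inside the cited theorem. Even streamlined routes to Greibach normal form (Ehrenfeucht & Rozenberg, 1984; Blum & Koch, 1999) build a new grammar and prove it equivalent to the old one, and empty and unit rules are usually removed in separate passes.

This paper proves the full result directly from the definition of a context-free grammar. Our only preprocessing is to pool the given grammars, add an end marker, and split long right-hand sides. Empty rules, unit rules, and left recursion all stay. One lemma about derivation trees and one about a PDA replace the whole chain of conversions, including Greibach's theorem. Intersections need neither a union construction nor a shrinking threshold. Appendix A contains the entire proof. Appendix B, which that proof does not use, strengthens the result to networks with finite parameters.

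## 2 Stack RNNs

We review the model as defined by DuSell and Chiang (2023). It has two parts, an LSTM *controller* and a stack module.

### 2.1 Controller

Let $w = w_1 \cdots w_n$ be a string over a finite alphabet $\Sigma$, and let $\mathbf{x}_1, \ldots, \mathbf{x}_{n+1}$ be the one-hot encodings of the symbols of $w \cdot \texttt{EOS}$. At timestep $t$, the controller receives $\mathbf{x}_t$ and the previous *stack reading* $\mathbf{r}_{t-1}$. Starting from $\mathbf{h}_0 = \mathbf{c}_0 = \mathbf{0}$, it computes

$$\mathbf{c}_t = \mathbf{f}_t \odot \mathbf{c}_{t-1} + \mathbf{i}_t \odot \mathbf{g}_t, \qquad \mathbf{h}_t = \mathbf{o}_t \odot \tanh(\mathbf{c}_t).$$

Each of the gates $\mathbf{i}_t, \mathbf{f}_t, \mathbf{o}_t$ is the logistic sigmoid $\sigma$ of an affine function of $(\mathbf{x}_t, \mathbf{r}_{t-1}, \mathbf{h}_{t-1})$. The candidate $\mathbf{g}_t$ is the $\tanh$ of such a function.

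### 2.2 Nondeterministic stack

The stack module has a finite state set $Q$ and a finite stack alphabet $\Gamma$. It begins in state $q_0$ with the single symbol $\bot \in \Gamma$ on the stack; the symbol $\bot$ may also be used higher in the stack. For $q, r \in Q$ and $x, x' \in \Gamma$, it has the following transitions, which apply in state $q$ when $x$ is on top:

$$q, x \to r, xx' \quad \text{(push)} \qquad\quad q, x \to r, x' \quad \text{(replace)} \qquad\quad q, x \to r, \varepsilon \quad \text{(pop)}.$$

A *run* is a sequence of transitions that can be applied in order from the initial configuration without emptying the stack. At timestep $t$, the controller assigns the transitions the weights $\Delta[t] = \exp(\mathbf{W}_{\mathrm{a}} \mathbf{h}_t + \mathbf{b}_{\mathrm{a}})$. A run $\pi = \tau_1 \cdots \tau_t$ has weight $\psi(\pi) = \prod_{j=1}^t \Delta[j][\tau_j]$. Writing $\pi \leadsto t, q, x$ when $\pi$ has length $t$ and ends in state $q$ with top symbol $x$, the reading is

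$$\mathbf{r}_t[(q,x)] = \frac{\sum_{\pi \leadsto t,q,x} \psi(\pi)}{\sum_{q',x'} \sum_{\pi \leadsto t,q',x'} \psi(\pi)}. \tag{1}$$

## 3 Recognition power

We now state the results, using the original notion of recognition.

**Definition 1.** An RNS-RNN *recognizes* $L \subseteq \Sigma^*$ if some output layer $y = \sigma(\mathbf{W}_2\, \sigma(\mathbf{W}_1 \mathbf{h}_{|w|+1} + \mathbf{b}_1) + \mathbf{b}_2)$ satisfies $y > \frac12$ on input $w \cdot \texttt{EOS}$ exactly when $w \in L$.

As in the original setting, arithmetic is exact and parameters may be $\pm\infty$. We take $0 \cdot (\pm\infty) = 0$. Any construction in which a transition has weight 0 at some timesteps and 1 at others needs this convention, including the original one. The next two statements are Propositions 1 and 2 of DuSell and Chiang (2023).

**Proposition 1.** *Every CFL is recognized by some RNS-RNN.*

*Proof sketch.* For grammar symbols $A$ and $B$, let $A/B$ be the language of terminal strings $u$ such that $A \Rightarrow^* uB$. The PDA holds a list of these languages. On scanning $a$, it replaces its last zero, one, or two entries with any one of these languages that contains their concatenation followed by $a$. The three options are a push, a replace, and a pop. Cutting a derivation tree at the lowest common ancestor of the last two symbols of its yield shows that they suffice. The full proof is in Appendix A. ∎

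**Proposition 2.** *If $L_1, \ldots, L_k \subseteq \Sigma^*$ are CFLs, then some RNS-RNN recognizes $L_1 \cap \cdots \cap L_k$.*

*Proof sketch.* The PDA's transitions do not depend on the grammar's start symbol, so after pooling the $k$ grammars we get one PDA for all the $L_i$. Membership in each is visible in the stack reading, and the output layer takes the conjunction. The full proof is in Appendix A. ∎

Several ingredients of this argument are classical. Categories of the form $A/B$ come from the left-corner transformation (Rosenkrantz & Lewis, 1970; Opedal et al., 2023), here in its right-corner orientation (Schuler et al., 2010). Parsers in that tradition use a bounded number of stack operations per word (van Schijndel et al., 2013; Kitaev & Klein, 2020), and Kitaev and Klein associate each pair of adjacent words with the lowest node above both. Our Lemma 4 is, in substance, a mirror image of quadratic Greibach normal form, phrased as a closure property of a family of languages in the manner of Wechler (1983) and Winter et al. (2013). Bostan et al. (2025, Appendix C.2) use a related tree decomposition for grammars without empty or unit rules.

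The simplification comes from how we combine these ideas. Cutting at the common ancestor makes empty and unit rules harmless. Defining transitions by inclusion of languages leaves no intermediate grammar to verify. Working bottom-up lets all $k$ languages share one automaton.

A separate argument gives a stronger statement.

**Proposition 3.** *Propositions 1 and 2 remain true when all parameters must be finite.*

*Proof sketch.* We attach a sign to each state so that unwanted runs cancel, and we compute the conjunction with a finite difference of $\sigma$. The full proof is in Appendix B. ∎

## 4 Conclusion

We gave a self-contained proof that RNS-RNNs recognize all finite intersections of CFLs, using one cut in a derivation tree, a PDA with one rule, and a memoryless controller. We also showed that finite parameters suffice. Like the original results, ours concern what the model can express with exact arithmetic, and they make no claim about what it learns.

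## A Proofs of the recognition results

### A.1 One restricted PDA for several languages

**Definition 2.** A *restricted PDA* consists of $Q$, $\Gamma$, $q_0$, and $\bot$ as in Section 2.2, together with a choice, for each $a \in \Sigma$, of which push, replace, and pop transitions are *allowed on* $a$. A run $\tau_1 \cdots \tau_n$ *scans* $w_1 \cdots w_n$ if each $\tau_t$ is allowed on $w_t$. Given $F \subseteq Q$, the PDA *accepts $w$ with $F$* if some run scans $w$ and ends in a state of $F$ with top symbol $\bot$.

**Lemma 4.** *Any CFLs $L_1, \ldots, L_k \subseteq \Sigma^*$ belong to a finite family $\mathcal{L}$ of languages over $\Sigma$ with the following property. Whenever $wa \in Y \in \mathcal{L}$ with $a \in \Sigma$, there are $X_1, X_2 \in \mathcal{L}$ such that*

$$w \in X_1 X_2 \qquad \text{and} \qquad X_1 X_2\, a \subseteq Y.$$

*Proof.* Take grammars for the $L_i$ with disjoint sets of nonterminals and start symbols $S_i$, and pool their rules. Add the rules $T_i \to S_i E$, where the $T_i$ and $E$ are new nonterminals and $E$ has no rules. While there is a rule $A \to B_1 B_2 \cdots B_m$ with $m > 2$, split it into $A \to B_1 A'$ and $A' \to B_2 \cdots B_m$, with $A'$ new. Let $\mathcal{L}$ consist of the languages

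$$A/B = \{ u \in \Sigma^* \mid A \Rightarrow^* uB \},$$

where $A$ and $B$ range over all terminals and nonterminals. Then $L_i = T_i/E \in \mathcal{L}$.

Suppose $wa \in A/B$, and take a derivation tree with root $A$ and yield $waB$. Consider the two leaves that carry the final $a$ and $B$. Their lowest common ancestor uses a rule $D \to CC'$, with $a$ in the subtree of $C$ and $B$ in the subtree of $C'$. No symbol of the yield lies between these two leaves or after them. So cutting the tree at this node gives

$$A \Rightarrow^* uD, \qquad C \Rightarrow^* va, \qquad C' \Rightarrow^* B, \qquad w = uv.$$

Set $X_1 = A/D$ and $X_2 = C/a$, so that $w \in X_1 X_2$. For any $u' \in X_1$ and $v' \in X_2$,

$$A \Rightarrow^* u'D \Rightarrow u'CC' \Rightarrow^* u'v'aB.$$

Hence $X_1 X_2\, a \subseteq A/B$. ∎

**Lemma 5.** *For any CFLs $L_1, \ldots, L_k \subseteq \Sigma^*$, there are a restricted PDA $P$ and sets of states $F_1, \ldots, F_k$ such that $P$ accepts $w$ with $F_i$ iff $w \in L_i$.*

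*Proof.* Take $\mathcal{L}$ from Lemma 4, and let $Q = \Gamma = \mathcal{L} \cup \{\bot\}$ and $q_0 = \bot$. Write a configuration as one list: the stack from bottom to top, followed by the state. The initial configuration is thus $\bot\bot$. For a list $\alpha$ of members of $\mathcal{L}$, let $[\alpha]$ be their concatenation as languages, which is $\{\varepsilon\}$ for the empty list. The PDA has one rule:

> On scanning $a$, a suffix $\alpha$ of the configuration consisting of at most two members of $\mathcal{L}$ may be replaced with any $Y \in \mathcal{L}$ such that $[\alpha]\,a \subseteq Y$.

The cases $|\alpha| = 0, 1, 2$ are transitions of the three permitted kinds, where $q \in Q$ and $x \in \Gamma$ are arbitrary:

$$\begin{aligned}
q, x &\to Y, xq && \text{allowed on } a \text{ if } a \in Y && \text{(push)} \\
X, x &\to Y, x && \text{allowed on } a \text{ if } Xa \subseteq Y && \text{(replace)} \\
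X_2, X_1 &\to Y, \varepsilon && \text{allowed on } a \text{ if } X_1X_2\,a \subseteq Y && \text{(pop).}
\end{aligned}$$

(i) *Every configuration reached from $\bot\bot$ by scanning $w$ has the form $\bot\bot\beta$, where $\beta$ is a list over $\mathcal{L}$ and $w \in [\beta]$.* This holds initially. The rule preserves it, because $[\alpha]\,a \subseteq Y$ implies $[\beta'\alpha]\,a \subseteq [\beta' Y]$.

(ii) *If $w \in Y \in \mathcal{L}$ and $w \neq \varepsilon$, then $P$ can go from any configuration $\kappa$ to $\kappa Y$ by scanning $w$.* We use induction on $|w|$. By Lemma 4, $w = u_1u_2a$ with $u_j \in X_j \in \mathcal{L}$ and $X_1X_2\,a \subseteq Y$. Form $\alpha$ from the list $X_1, X_2$ by deleting each $X_j$ for which $u_j = \varepsilon$. By the induction hypothesis, applied to each nonempty $u_j$, the PDA can go from $\kappa$ to $\kappa\alpha$ by scanning $u_1u_2$. Every deleted language contains $\varepsilon$, so $[\alpha]\,a \subseteq X_1X_2\,a \subseteq Y$. One more transition therefore scans $a$ and reaches $\kappa Y$.

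By (i), a reachable configuration whose top stack symbol is $\bot$ is either $\bot\bot$ or $\bot\bot Y$ with $Y \in \mathcal{L}$. The first is reached exactly on $w = \varepsilon$. By (i) and (ii), the second is reached exactly on the nonempty strings of $Y$. So take $F_i = \{L_i, \bot\}$ if $\varepsilon \in L_i$, and $F_i = \{L_i\}$ otherwise. ∎

### A.2 Proof of Propositions 1 and 2

Proposition 1 is the case $k = 1$ of Proposition 2, so we prove the latter. Apply Lemma 5 to the languages $L_1, \ldots, L_k, \Sigma^*$. Including $\Sigma^*$ ensures that every string is scanned by some run of $P$. Give the stack module the states and stack alphabet of $P$.

Fix the controller's gates at $\mathbf{i}_t = \mathbf{o}_t = \mathbf{1}$ and $\mathbf{f}_t = \mathbf{0}$, using zero weights and infinite biases. Then $\mathbf{h}_t = \tanh(\mathbf{g}_t)$. Use one hidden unit for each $a \in \Sigma$ and one for each $i \in \{1, \ldots, k\}$, and choose the weights of $\mathbf{g}_t$ so that

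$$\mathbf{h}_t[a] = \tanh\tanh \mathbf{x}_t[a], \qquad \mathbf{h}_t[i] = \tanh\tanh \sum_{q \in F_i} \mathbf{r}_{t-1}[(q, \bot)].$$

In $\mathbf{W}_{\mathrm{a}}$, set the weight from unit $a$ to transition $\tau$ to $-\infty$ if $\tau$ is not allowed on $a$. Set all other entries of $\mathbf{W}_{\mathrm{a}}$ and $\mathbf{b}_{\mathrm{a}}$ to 0. For $t \le n$, the unit $\mathbf{h}_t[a]$ is positive if $a = w_t$ and zero otherwise. Hence $\Delta[t][\tau]$ is 1 if $\tau$ is allowed on $w_t$ and 0 otherwise.

The sums in Eq. (1) now count runs of $P$ that scan $w_1 \cdots w_t$, so the denominator is positive. By Lemma 5, $\mathbf{h}_{n+1}[i]$ is positive if $w \in L_i$ and zero otherwise. Let

$$y = \sigma\left( \sum_{i=1}^k \sigma\bigl(\infty \cdot \mathbf{h}_{n+1}[i]\bigr) - k + \frac14 \right).$$

The $i$th summand is 1 if $w \in L_i$ and $\frac12$ otherwise. Therefore $y > \frac12$ iff $w \in L_1 \cap \cdots \cap L_k$. ∎

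## B Proof of Proposition 3

Take $P$ and $F_1, \ldots, F_k$ from Lemma 5. Appendix A.2 used infinite parameters in the gates, the transition weights, and the output layer. We replace each use in turn.

**Gates.** Set all weights and biases of $\mathbf{i}_t$, $\mathbf{f}_t$, and $\mathbf{g}_t$ to 0, except that the biases of $\mathbf{g}_t$ are 1. For $t \geq 1$, all memory cells then hold the same positive number $c_t$. A hidden unit whose output gate is $\sigma(\ell)$, for a linear function $\ell$ of $(\mathbf{x}_t, \mathbf{r}_{t-1})$, has value $\sigma(\ell)\tanh c_t$. Include one unit with $\ell = 0$, and one for each linear function used below. By subtracting the first unit, any affine layer that reads $\mathbf{h}_t$ can form

$$\langle \ell \rangle_t = \left(\sigma(\ell) - \tfrac12\right) \tanh c_t.$$

This number lies in $(-1, 1)$ and has the same sign as $\ell$. In particular, it is zero when $\ell$ is.

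**Transition weights.** We simulate signed weights with positive ones, a familiar device in the theory of probabilistic automata (cf. Turakainen, 1969). Give the stack module the state set $Q \times \{+1, -1\}$, with start state $(q_0, +1)$. For each push, replace, or pop transition $\tau$ over $Q$ and $\Gamma$, let $\ell_\tau$ be the sum of $\mathbf{x}_t[a]$ over the symbols $a$ on which $P$ allows $\tau$. At timestep $t$, give the two copies of $\tau$ that keep the sign weight $\exp\langle \ell_\tau \rangle_t$, and give the two that flip it weight 1. All weights are positive, so Eq. (1) is well defined.

A run of this module is a run $\tau_1 \cdots \tau_n$ over $Q$ and $\Gamma$, together with a choice to keep or flip the sign at each step. Summing the weight times the final sign over these $2^n$ choices gives

$$\prod_{t=1}^n \bigl( \exp\langle \ell_{\tau_t} \rangle_t - 1 \bigr).$$

This is positive if $\tau_1 \cdots \tau_n$ scans $w$ in $P$, and zero otherwise. Consequently,

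$$p_i = \sum_{q \in F_i} \sum_{s = \pm 1} s \cdot \mathbf{r}_n[((q, s), \bot)]$$

is positive if $w \in L_i$ and zero otherwise. The same holds for $z_i = \langle p_i \rangle_{n+1} \in [0, 1)$, which is available to the output layer.

**Output layer.** We adapt the approximate multiplication gate of Lin et al. (2017), observing that its sign can be made exact. Since $\sigma$ is smooth and not a polynomial, there are $b \in \mathbb{R}$, $\eta > 0$, and $\theta \in \{+1, -1\}$ such that $\theta\,\sigma^{(k)} > 0$ on $[b, b + k\eta]$. Applying the fundamental theorem of calculus $k$ times,

$$\theta \sum_{I \subseteq \{1, \ldots, k\}} (-1)^{k - |I|}\, \sigma\Bigl(b + \eta \sum_{i \in I} z_i\Bigr) = \int_0^{\eta z_1} \!\!\cdots \int_0^{\eta z_k} \theta\,\sigma^{(k)}(b + \xi_1 + \cdots + \xi_k)\, d\xi_k \cdots d\xi_1.$$

The right side is positive if all the $z_i$ are positive, and zero otherwise. Let $y$ be $\sigma$ of the left side. This is an output layer of the form required by Definition 1, with $2^k$ hidden units, and $y > \frac12$ iff $w \in L_1 \cap \cdots \cap L_k$. ∎

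## C Additional remarks on size and computability

If the grammar built in Lemma 4 has $N$ symbols, then $P$ has at most $N^2 + 1$ states and the same number of stack symbols. The controller of Appendix A.2 has $|\Sigma| + k$ hidden units, whatever the grammars.

Inclusion between CFLs is undecidable in general. This does not affect the propositions, which assert existence, but the construction can also be made effective. Use the pairs $(A, B)$ as names for the languages $A/B$. For each symbol $A$, terminal $a$, rule $D \to CC'$, and symbol $B$ with $C' \Rightarrow^* B$, allow $\alpha$ to be replaced with $A/B$ on scanning $a$ whenever $\alpha$ arises from the list $A/D,\ C/a$ by deleting zero or more entries that contain $\varepsilon$. Allow no other transitions.

These transitions all obey the rule in Lemma 5, so claim (i) still holds. They include every transition used to prove claim (ii). Since $\varepsilon \in A/B$ iff $A \Rightarrow^* B$, listing them requires only the relation $\Rightarrow^*$ between single symbols. That relation can be computed in polynomial time, by finding the nonterminals that derive $\varepsilon$ and then taking a reflexive transitive closure.
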